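# Upper-Linearizability Is Necessary: Exact Thresholds for Online Non-Monotone DR-Submodular Maximization over Down-Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which approximation coefficients admit sublinear regret in online non-monotone DR-submodular maximization over down-closed convex sets, with no restriction on the learner's computation. Our main result is a converse to the upper-linearizability framework. Against an adversary who sees the current action, sublinear $\alpha$-regret is possible on all down-closed sets if and only if the function class is $\alpha$-linearizable through a single scalar reparametrization. Against an oblivious adversary, dimension-free regret is possible if and only if the same holds with a random reparametrization, which rules out every coefficient above $8/17$. For the first adversary we determine the optimal coefficient in all four standard feedback models. It is $2\sqrt3-3$ under first-order and zeroth-order full information, $(\sqrt5-1)/4$ under semi-bandit feedback, and $0$ under bandit feedback. The semi-bandit optimum is attained with $O(\sqrt T)$ regret by a new linearization that uses only the gradient at the played point.

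## 1 Introduction

In online DR-submodular maximization, a learner repeatedly picks a point of a convex set and collects a reward with diminishing returns. Its total reward is compared with $\alpha$ times that of the best fixed point. For non-monotone rewards over down-closed sets, Lu et al. (2026) obtained $\alpha=1/e$ with $O(\sqrt T)$ regret. They proved that this class is *linearizable* in the sense of Pedramfar and Aggarwal (2024). They left open the optimal online coefficient and regret lower bounds under limited feedback.

Better linearizations have since raised the coefficient to $4/9$ (Aggarwal and Lu, 2026a) and to $2\sqrt3-3\approx0.4641$ (Aggarwal and Du, 2026). The latter is optimal among deterministic linearizations. This leaves two questions. Could a learner of a different kind do better? And would the barrier disappear with unlimited computation, as it does offline?

We show that the answer to both is no in two settings. In the first, the adversary moves after the action is played, as in Algorithm 2 of Lu et al. (2026). This setting also governs deterministic learners facing a fixed sequence of rewards. In the second, the adversary is oblivious and the regret must be independent of the dimension, as it is for projected gradient ascent on their linearization. In this second setting, a linearization may randomize its action.

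**Technical Novelty.** A linearization retains only the mean of a distribution over comparators, whereas a general learner can also exploit correlations. We remove this advantage with a feasible set whose coordinates realize every correlation pattern. By concentration of measure, any action takes nearly constant values on a group of coordinates that still approximately realizes every pattern. These values define a scalar map, and the adversary attacks that map. An oblivious adversary achieves the same effect by repeatedly discarding most comparators at random. Under semi-bandit feedback, we hide the comparator among quadratics that have the same value and gradient at the action.

**Table 1.** Thresholds for nonnegative DR-submodular rewards. Here $M$ bounds the gradients and $D$ is the diameter. The lower bounds hold for all randomized learners.

| Adversary | Feedback | Threshold | Regret at threshold | Regret above it |
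|---|---|---|---|---|
| Fully adaptive | Whole function | $2\sqrt3-3$ | $O(\sqrt T)$ | $\Omega(T)$ |
| Fully adaptive | One feasible gradient or value | $2\sqrt3-3$ | $o(T)$ | $\Omega(T)$ |
| Fully adaptive | Semi-bandit | $(\sqrt5-1)/4$ | $O(\sqrt T)$ | $\Omega(T)$ |
| Fully adaptive | Bandit | $0$ | – | $\Omega(T)$ |
| Oblivious, dimension-free regret | Whole function | $\gamma\in[2\sqrt3-3,\,8/17]$ | $O(MD\sqrt T)$ | $\Omega(MDT)$ |

**Summary of Contributions.**

1. *Characterization (Theorems 1 and 2).* Linearizability is necessary as well as sufficient in both settings. Theorem 1 applies to every function class closed under nonnegative combinations and averaging of coordinates.
2. *Linearization at the played point (Theorem 3).* One gradient at the action suffices for the coefficient $(\sqrt5-1)/4$.
3. *Exact thresholds (Propositions 1–4).* We prove the entries of Table 1. Attainability of $2\sqrt3-3$ rests on the inequality of Aggarwal and Du (2026). The matching bound for arbitrary learners is new.

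## 2 Related Works

**Online Non-Monotone DR-Submodular Maximization.** The guarantees $4/9$ and $2\sqrt3-3$ use gradient queries outside the feasible set. With feasible queries and a randomized action, Aggarwal and Lu (2026b) obtain $0.4013$. Their semi-bandit and bandit results, like those of Lu et al. (2026), hide exploration from an oblivious adversary. Propositions 3 and 4 show that these results cannot extend to an adversary who sees the action.

**Hardness over Down-Closed Sets.** The symmetry gap (Vondrák, 2013) gives the oracle bounds $0.478$ (Oveis Gharan and Vondrák, 2011), $8/17$ (Feldman and Kuhnle, 2026) and $0.47044$ (Aggarwal and Lu, 2026a). Chen et al. (2026) identify the optimal offline ratio as a variational constant $\chi$. These results restrict the number of queries, so they do not constrain a learner who sees each function in full.

The closest result to ours is Theorem 3.4 of Aggarwal and Du (2026). It shows that no map $h(x)\le x$ linearizes the class beyond $2\sqrt3-3$, and we reuse its test functions. That theorem bounds one form of inequality. Theorem 1 turns any such bound into a bound for all learners.

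**Correlation Gaps, Long Codes and Local Search.** Comparing a rounded point with a concave envelope is the subject of correlation gaps; see Rubinstein and Singla (2017) and Du (2026) for the non-monotone case. Our hard sets use the long code (Bellare et al., 1998), in the spirit of the conversion of gap instances into dictatorship tests (Raghavendra, 2008). Averaging regret over a fixed mixture of comparators is the half-space argument of Blackwell (1956).

Chekuri et al. (2014) obtained $(\sqrt5-1)/4$ offline, for local maxima with coordinates capped at $(3-\sqrt5)/2$. Theorem 3 adapts their idea to an inequality valid at every state.

## 3 Preliminaries

### 3.1 Notations

Write $Q_d=[0,1]^d$. Vector inequalities, the product $\odot$, and scalar maps applied to vectors are coordinatewise. Norms are Euclidean.

**Constraint Set.** The set $\mathcal K\subseteq Q_d$ is nonempty, compact and convex, with diameter $D$. It is *down-closed*: $0\le x\le y\in\mathcal K$ implies $x\in\mathcal K$.

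**DR-Submodularity.** All rewards are nonnegative $C^1$ functions on a cube. Such an $F$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. Let $\mathcal F_{\rm DR}$ be the class of these functions in all dimensions. We use two standard consequences.

- **(D1)** $F$ is concave on segments with comparable endpoints. In particular, $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle$ for comparable $x,y$.
- **(D2)** $F(y+v)-F(y)\le F(x+v)-F(x)$ whenever $x\le y$, $v\ge0$ and all four points lie in the cube.

A class $\mathcal F$ is *admissible* if it is closed under nonnegative linear combinations and under $F\mapsto F\circ A$ for every row-stochastic matrix $A$ of compatible size. The chain rule shows that $\mathcal F_{\rm DR}$ is admissible. So are its monotone subclass and the class of functions concave along nonnegative directions.

### 3.2 Problem Setting and Feedback

In round $t$ the learner plays $a_t\in\mathcal K$ and earns $f_t(a_t)$, where $f_t\in\mathcal F$ and $\|\nabla f_t\|\le M$ on $Q_d$. An *oblivious* adversary fixes all the $f_t$ in advance. A *fully adaptive* adversary chooses $f_t$ after seeing the history and $a_t$.

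Under *full information*, the learner queries gradients or values of $f_t$ at points chosen after $f_t$ is fixed. In the strongest version, the whole function is revealed. Under *semi-bandit* feedback the learner sees $\nabla f_t(a_t)$, and under *bandit* feedback it sees $f_t(a_t)$.

Our query algorithms allow conditionally unbiased responses of norm at most $B$. Our lower bounds hold with exact responses.

### 3.3 Regret

For $\alpha\in(0,1]$, define
$$\mathcal R_\alpha(T)=\max_{y\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(\alpha f_t(y)-f_t(a_t)\big).$$
A coefficient $\alpha$ is *attainable* in a model if, for every $d$ and $\mathcal K$, some learner has worst-case regret $o(T)$. The learner may know $T$, randomize, and use unlimited computation. Rescaling the rewards shows that the value of $M>0$ is immaterial.

### 3.4 Linearizability

Let $H=\prod_{r\in[0,1]}[0,r]$ be the set of scalar maps with $0\le h(r)\le r$. It is compact in the product topology. Every $h\in H$ maps every down-closed set into itself.

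**Definition 1.** A class $\mathcal F$ is *$\alpha$-linearizable* if there is $h\in H$ such that, for every $F\in\mathcal F$ on $Q_d$ and every $x\in Q_d$, some vector $\mathfrak g(F,x)$ satisfies
$$\alpha F(y)-F(h(x))\le\langle\mathfrak g(F,x),y-x\rangle\qquad\text{for all }y\in Q_d.\tag{1}$$
It is *randomly $\alpha$-linearizable* if the same holds with $\mathbb E_hF(h(x))$ in place of $F(h(x))$, for one Radon probability measure on $H$.

The first notion is that of Pedramfar and Aggarwal (2024), restricted to one scalar map for all coordinates and dimensions. The theorem of Lu et al. (2026) has this form, with $h(r)=1-e^{-r}$.

## 4 Sublinear Regret Requires Linearizability

We first eliminate the vector $\mathfrak g$ from Definition 1. The concave envelope of $F$ is
$$F^+(x)=\max\{\mathbb EF(O):\ O\text{ is a finitely supported random point of }Q_d,\ \mathbb EO=x\}.$$

**Lemma 1.** *Fix $F$, $x$ and $h$, with $\|\nabla F\|\le M$ on $Q_d$. Some vector satisfies (1) if and only if $F(h(x))\ge\alpha F^+(x)$. In that case the vector can be chosen with norm at most $\sqrt d\,M$, or at most $\sqrt2\,M$ if $F$ is DR-submodular. The same holds with $\mathbb E_hF(h(x))$ in place of $F(h(x))$.*

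The proof is in Appendix B.

A *test* is a pair $\tau=(F,O)$, where $F\in\mathcal F$ and $O$ is a finitely supported random point of its domain. Its *deficit* is the continuous function
$$\Delta_\tau(h)=\alpha\,\mathbb EF(O)-F(h(\mathbb EO)),\qquad h\in H.$$
By Lemma 1, $h$ linearizes $\mathcal F$ exactly when all deficits at $h$ are nonpositive.

**Theorem 1 (Main Theorem).** *Let $\mathcal F$ be admissible. Suppose that the adversary is fully adaptive and each $f_t$ is revealed after its round.*

1. *If $\mathcal F$ is $\alpha$-linearizable, then on every $\mathcal K$ a deterministic learner has $\mathcal R_\alpha(T)\le MD\sqrt{dT}$. For $\mathcal F_{\rm DR}$ the bound $\sqrt2MD\sqrt T$ also holds.*
2. *Otherwise there are a down-closed polytope $\mathcal K$, a constant $c>0$ and an adversary such that every learner has $\mathcal R_\alpha(T)\ge cT$ for all $T$.*

*Hence $\alpha$ is attainable if and only if $\mathcal F$ is $\alpha$-linearizable.*

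**Remark 1.** Attainability allows any sublinear rate and any dependence on $\mathcal K$. The theorem upgrades every such guarantee to the rate $\sqrt T$, achieved by online linear optimization followed by one scalar map.

*Proof.* Part 1 follows from Lemma 1 and the regret transfer in Lemma 2 (Appendix A). We prove part 2.

*Step 1: finitely many tests.* The open sets $\{h:\Delta_\tau(h)>0\}$ cover $H$. By compactness there are tests $\tau_1,\dots,\tau_J$ and $c>0$ with
$$\max_j\Delta_{\tau_j}(h)\ge2c\qquad\text{for all }h\in H.\tag{2}$$
Let $S\subset[0,1]$ be the finite set of all coordinates of their means. Choose $\Lambda>0$ such that $\sum_i\max|\partial_iF|\le\Lambda$ for each of their functions $F$. Then, for random points $Y$ and $Y'$,
$$\mathbb E|F(Y)-F(Y')|\le\Lambda\max_i\mathbb E|Y_i-Y_i'|.\tag{3}$$
Set $\varepsilon=\min\{1,c/(3\Lambda)\}$ and take an integer $L\ge\ln(4/\varepsilon^2)/(2\varepsilon^2)$.

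*Step 2: the feasible set.* Index the coordinates by pairs $(r,\omega)\in S\times\{0,1\}^L$. Let $\mu_r$ be the law of $L$ independent bits of mean $r$. Define
$$\mathcal K=\{y\in Q_d:\ \mathbb E_{\omega\sim\mu_r}\,y(r,\omega)\le r\ \text{ for all }r\in S\},\qquad y^\ell(r,\omega)=\omega_\ell.\tag{4}$$
This is a down-closed polytope containing $y^1,\dots,y^L$. We will show that every action $a\in\mathcal K$ has a response $f\in\mathcal F$ with $\|\nabla f\|\le\Lambda$ and
$$\frac\alpha L\sum_{\ell=1}^Lf(y^\ell)-f(a)\ge c.\tag{5}$$

*Step 3: the action defines a scalar map.* Fix $a\in\mathcal K$ and $r\in S$. Markov's inequality gives
$$\mu_r\{\omega:a(r,\omega)\le r+\varepsilon\}\ge\frac{\varepsilon}{r+\varepsilon}\ge\frac\varepsilon2.$$
There are at most $2/\varepsilon$ multiples of $\varepsilon$ in $[0,r]$, and every number in $[0,r+\varepsilon]$ is within $2\varepsilon$ of one of them. So for some $h(r)\in[0,r]$, the set
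$$E_r=\{\omega:|a(r,\omega)-h(r)|\le2\varepsilon\}$$
has $\mu_r(E_r)\ge\varepsilon^2/4$.

Let $\pi_r(\omega)$ be a point of $E_r$ nearest to $\omega$ in Hamming distance. Lemma 3 (Appendix A) and the choice of $L$ give
$$\frac1L\sum_{\ell=1}^L\mu_r\{\omega:\pi_r(\omega)_\ell\ne\omega_\ell\}\le\varepsilon.\tag{6}$$
Extend $h$ by zero outside $S$. By (2), one of the tests, say $(F,O)$ with mean $x$, has deficit at least $2c$ at $h$.

*Step 4: embedding the test.* Draw independent copies $\mathbf O=(O^1,\dots,O^L)$ of $O$. Given $\mathbf O$, draw for each argument $i$ of $F$ a string $\omega^i$ with independent bits $\omega^i_\ell$ of mean $O^\ell_i$. Unconditionally, $\omega^i$ has law $\mu_{x_i}$. Define a row-stochastic matrix $A$, depending on $\mathbf O$, by
$$(Ay)_i=\mathbb E\big[\,y\big(x_i,\pi_{x_i}(\omega^i)\big)\ \big|\ \mathbf O\,\big].$$

Since $\pi_r$ takes values in $E_r$, we always have $|(Aa)_i-h(x_i)|\le2\varepsilon$. Therefore
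$$F(Aa)\le F(h(x))+2\Lambda\varepsilon.$$
For the comparators,
$$|(Ay^\ell)_i-O^\ell_i|\le\Pr\big[\pi_{x_i}(\omega^i)_\ell\ne\omega^i_\ell\ \big|\ \mathbf O\big].$$
By (6), the right side has mean at most $\varepsilon$ over $\mathbf O$ and a uniform $\ell$. By (3), some realization of $\mathbf O$ therefore satisfies
$$\frac1L\sum_\ell F(Ay^\ell)\ge\mathbb EF(O)-\Lambda\varepsilon.$$
For this realization put $f=F\circ A\in\mathcal F$. The left side of (5) is at least $2c-3\Lambda\varepsilon\ge c$. Moreover $\|\nabla f\|\le\|A^{\mathsf T}\nabla F\|_1\le\Lambda$.

*Step 5: summing over rounds.* The adversary answers each $a_t$ in this way. All its choices are from finite sets, so fixed tie-breaking makes the rule measurable. By (5), the regret averaged over $y^1,\dots,y^L$ is at least $cT$ on every run. Hence one of these comparators has expected regret at least $cT$. ∎

Against an oblivious adversary in fixed dimension, exponential weights over a net of $\mathcal K$ attains $\alpha=1$. Linearizability becomes necessary again when the regret must be uniform in the dimension.

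**Theorem 2 (Oblivious Adversaries).** *Suppose that the rewards belong to $\mathcal F_{\rm DR}$, the adversary is oblivious, and each $f_t$ is revealed after its round.*

1. *If $\mathcal F_{\rm DR}$ is randomly $\alpha$-linearizable, then on every $\mathcal K$ some learner has $\mathcal R_\alpha(T)\le\sqrt2MD\sqrt T$.*
2. *Otherwise there is $c'>0$ with the following property. For every $T$ there is a down-closed polytope on which every learner has $\mathcal R_\alpha(T)\ge c'MDT$ for some reward sequence.*

*Proof.* Part 1 follows from Lemmas 1 and 2. We prove part 2.

*Step 1: one mixture of tests.* Every Radon probability measure on $H$ gives some test a positive expected deficit. These measures form a weak-$*$ compact set, so finitely many tests $\tau_j=(F_j,O_j)$, $j\le J$, suffice.

The vectors of their expected deficits form a compact convex subset of $\mathbb R^J$ that misses the nonpositive orthant. Strict separation gives a probability vector $\lambda$ and $c>0$ with
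$$\sum_j\lambda_j\Delta_{\tau_j}(h)\ge2c\qquad\text{for all }h\in H.\tag{7}$$
Define $S$ and $\Lambda$ as before. Take an integer $m$ with $\Lambda/(2\sqrt m)\le c$.

*Step 2: the feasible set.* Use (4) with $L=m^T$, identifying the indices $\ell$ with words in $[m]^T$. To control Euclidean norms, replace coordinate $(r,\omega)$ by $1+\lfloor2^L\mu_r(\omega)\rfloor$ copies. From now on $y(r,\omega)$ denotes the average of $y$ over these copies. Then $D^2\le d\le2|S|2^L$, and Jensen's inequality gives
$$\mathbb E_{\mu_r}|y(r,\omega)-y'(r,\omega)|\le2^{-L/2}\|y-y'\|.\tag{8}$$

*Step 3: the rewards.* Draw a uniform word $\ell^*$. Let $I_t$ be the set of words that share its first $t$ letters.

For a test $\tau_j$ with mean $x$, draw independent copies $\mathbf O=(O^\ell)_{\ell\in I_t}$ of $O_j$. Given $\mathbf O$, let $\omega^i$ have independent bits, of mean $O^\ell_i$ for $\ell\in I_t$ and of mean $x_i$ otherwise. Again $\omega^i$ has law $\mu_{x_i}$. Put
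$$Y^j_i(y)=\mathbb E[y(x_i,\omega^i)\mid\mathbf O],\qquad f_t(y)=\sum_j\lambda_j\,\mathbb E_{\mathbf O}F_j(Y^j(y)).$$

Admissibility gives $f_t\in\mathcal F_{\rm DR}$. By (3) and (8), $f_t$ is Lipschitz with constant $M=\Lambda2^{-L/2}$. Thus $MD\le\Lambda\sqrt{2|S|}$, independently of $T$. Since $\ell^*\in I_t$, we have $Y^j(y^{\ell^*})=O^{\ell^*}$, and so
$$f_t(y^{\ell^*})=\sum_j\lambda_j\mathbb EF_j(O_j)\qquad\text{for every }t.\tag{9}$$

*Step 4: the learner's reward.* Condition on $I_{t-1}$ and on the action $a=a_t$. The earlier rewards depend only on $I_{t-1}$, so $I_t$ is uniform among $m$ disjoint sets $B_1,\dots,B_m$.

Set $h(r)=\mathbb E_{\mu_r}a(r,\omega)\le r$ for $r\in S$, and $h=0$ elsewhere. For fixed $r$, define
$$Z_k=\mathbb E_{\mu_r}[a(r,\omega)\mid\omega_{B_k}]-h(r),\qquad k\in[m].$$
These are projections of $a(r,\cdot)-h(r)$ onto mutually orthogonal subspaces of $L^2(\mu_r)$. Bessel's inequality gives $\sum_k\mathbb EZ_k^2\le1/4$.

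When $I_t=B_k$ and $r=x_i$, we have $Y^j_i(a)-h(x_i)=\mathbb E[Z_k(\omega^i)\mid\mathbf O]$. Averaging over $k$ and applying Jensen's inequality,
$$\mathbb E|Y^j_i(a)-h(x_i)|\le\frac1{2\sqrt m}.$$
By (3), $\mathbb Ef_t(a)\le\sum_j\lambda_jF_j(h(\mathbb EO_j))+c$.

Together with (7) and (9), this gives expected regret at least $c$ per round against $y^{\ell^*}$. Some fixed $\ell^*$ therefore defines an oblivious sequence with regret at least $cT$. Take $c'=c/(\Lambda\sqrt{2|S|})$. ∎

## 5 DR-Submodular Functions Are $(\sqrt5-1)/4$-Linearizable at the Played Point

Semi-bandit feedback calls for a vector $\mathfrak g$ that is determined by the gradient at the action. Let $b=(\sqrt5-1)/2$, so that $b+b^2=1$ and $1-2b^2=b^3$. Define
$$\nu(r)=\begin{cases}1/(1+r),&0\le r\le b,\\ b^2/r,&b<r\le1,\end{cases}\qquad h_1(r)=r\nu(r)=\min\Big\{\frac r{1+r},\,b^2\Big\}.$$

**Theorem 3.** *Let $\alpha_1=b/2=(\sqrt5-1)/4$. For every $F\in\mathcal F_{\rm DR}$ and all $x,y\in Q_d$,*
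$$\alpha_1F(y)-F(h_1(x))\le\tfrac12\big\langle\nu(x)\odot\nabla F(h_1(x)),\,y-x\big\rangle.$$

**Remark 2.** The proof bounds $F(y)$ by the values at one point above the action and one point below it. We split $y$ so that the two tangent bounds add up to a coordinatewise multiple of $y-x$.

*Proof.* Put $a=h_1(x)$. Let $\theta_i=1$ if $x_i\le b$, and $\theta_i=(1-x_i)/(bx_i)\in[0,1]$ otherwise. Write $y=p+q$, where $p=\theta\odot y$. If $q_i>0$ then $a_i=b^2$, so $q\odot a=b^2q$. Define
$$U=a+p\odot(\mathbf 1-a)=p+b^2q+(\mathbf 1-y)\odot a,\qquad W=b^2q.$$
Then $W\le a\le U$.

By (D1) and $F(0)\ge0$, we have $F(q)\le F(W)/b^2$. Now (D2) gives
$$F(y)\le F(p+b^2q)+F(q)-F(W)\le F(p+b^2q)+\frac1bF(W).$$

The point $U'=p+b^2q+(\mathbf 1-y)\odot a/b^2$ lies in $Q_d$ because $a\le b^2\mathbf 1$. Also $U=b\,(p+b^2q)+b^2U'$. By (D1) and $F(U')\ge0$, we get $F(U)\ge b\,F(p+b^2q)$. Hence
$$bF(y)\le F(U)+F(W)\le2F(a)+\langle\nabla F(a),\,U+W-2a\rangle,$$
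where the last step is (D1) at $a$.

The $i$th coordinate of $U+W-2a$ is $y_i\big[\theta_i(1-2a_i)+a_i\big]-a_i$. If $x_i\le b$, the bracket equals $1-a_i=\nu(x_i)$. Otherwise it equals $b^2(1-x_i)/x_i+b^2=\nu(x_i)$. Since $a_i=x_i\nu(x_i)$, we obtain $U+W-2a=\nu(x)\odot(y-x)$. Dividing by two finishes the proof. ∎

**Algorithm 1 (Capped gradient ascent).** Set $x_1=0$ and $\eta=D/(B\sqrt T)$. In round $t$:

1. Play $a_t=h_1(x_t)$.
2. Observe an unbiased estimate $v_t$ of $\nabla f_t(a_t)$.
3. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta\,\nu(x_t)\odot v_t$ onto $\mathcal K$.

## 6 Regret Results and Exact Thresholds

From here on $\mathcal F=\mathcal F_{\rm DR}$ and $\alpha_0=2\sqrt3-3$.

### 6.1 Full-Information Feedback

We use three tests taken from the proof of Theorem 3.4 of Aggarwal and Du (2026). Fix $\varepsilon\in(0,1/2)$ and $h\in H$. Write $w=h(1-\varepsilon)$ and $z=h(1/2)$.

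| $F(y)$ | $x=\mathbb EO$ | $\mathbb EF(O)$ | $F(h(x))$ |
|---|---|---|---|
| $y_1(1-y_2)/\varepsilon$ | $(\varepsilon,1-\varepsilon)$ | $1$ | at most $1-w$ |
| $y_1+y_2-2y_1y_2$ | $(\frac12,\frac12)$ | $1$ | $2z(1-z)$ |
| $y_1(1-y_2y_3)$ | $(1-\varepsilon,\frac12,\frac12)$ | $1-\varepsilon$ | $w(1-z^2)$ |

In each row $O$ is binary and its last two coordinates sum to one. Each $F$ is nonnegative and has nonpositive second partial derivatives.

**Proposition 1 (Full Information).** *Against a fully adaptive adversary, $\alpha$ is attainable if and only if $\alpha\le2\sqrt3-3$. This holds when the whole function is revealed. It also holds when the learner has one noisy gradient query, or one noisy value query, at a point of $\mathcal K$ per round.*

*Proof.* Suppose that $h$ linearizes the class with coefficient $\alpha>\alpha_0$. The first test gives $w\le1-\alpha_0$. The second gives $2z(1-z)>\alpha_0$, so $z>(\sqrt3-1)/2$ and $1-z^2<\sqrt3/2$. The third then gives
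$$\alpha(1-\varepsilon)\le(1-\alpha_0)\frac{\sqrt3}2=\alpha_0,$$
which fails for small $\varepsilon$. By Theorem 1, $\alpha$ is not attainable even when $f_t$ is revealed.

Conversely, Lemma 4 (Appendix A) supplies a map $h_0$ with coefficient $\alpha_0$. Theorem 1 then gives regret at most $\sqrt2MD\sqrt T$ when $f_t$ is revealed.

For a single feasible query, run Exp3 on a $\delta$-net of $\mathcal K$ with $n\le(1+2D/\delta)^d$ points. Let $q_t$ be its current distribution and $x_t$ the mean of $q_t$. Play $a_t=h_0(x_t)$. By Lemma 1,
$$f_t(a_t)\ge\alpha_0\,\mathbb E_{y\sim q_t}f_t(y)$$
for whichever $f_t$ the adversary chooses.

Only then draw the arm $y\sim q_t$. A value query at $y$ gives an unbiased estimate of $f_t(y)$. A gradient response $v$ at $sy$, with $s$ uniform on $[0,1]$, gives the unbiased estimate $\langle v,y\rangle$ of $f_t(y)-f_t(0)$. The offset $f_t(0)$ is common to all arms and does not affect their regret.

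Give this bounded estimate to Exp3 as its reward. Its expected regret against each fixed arm is $O(\sqrt{nT\log n})$, also when rewards depend on the past (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Hence $\mathcal R_{\alpha_0}(T)\le O(\sqrt{nT\log n})+M\delta T$. This is $o(T)$ for $\delta=T^{-1/(d+2)}$. ∎

Let $\gamma$ be the largest $\alpha$ for which $\mathcal F_{\rm DR}$ is randomly $\alpha$-linearizable. The maximum exists by Lemma 1 and weak-$*$ compactness.

**Proposition 2 (Dimension-Free Regret).** *Suppose that the adversary is oblivious and each $f_t$ is revealed. Regret $MD\cdot o(T)$, uniformly over $d$ and $\mathcal K$, is possible if and only if $\alpha\le\gamma$. Moreover, $2\sqrt3-3\le\gamma\le8/17$.*

*Proof.* The equivalence is Theorem 2, and Lemma 4 gives $\gamma\ge\alpha_0$. For the upper bound, give the three tests weights $5/6$, $1$ and $1$. For every $h$,
$$\tfrac56(1-w)+2z(1-z)+w(1-z^2)\le\tfrac43.$$
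Indeed, the left side is affine in $w$. At $w=0$ it is at most $5/6+1/2$, and at $w=1$ it equals $4/3-3(z-1/3)^2$. Taking expectations over $h$ gives $\gamma(17/6-\varepsilon)\le4/3$. Let $\varepsilon\to0$. ∎

### 6.2 Semi-Bandit and Bandit Feedback

**Proposition 3 (Semi-Bandit).** *Against a fully adaptive adversary with semi-bandit feedback, $\alpha$ is attainable if and only if $\alpha\le(\sqrt5-1)/4$. Algorithm 1 has $\mathcal R_{\alpha_1}(T)\le\frac12BD\sqrt T$. Every larger coefficient incurs linear regret, even for quadratic rewards on a partition matroid polytope and even if $f_t(a_t)$ is also observed.*

*Proof.* The regret bound follows from Theorem 3 and Lemma 2, since $0\le\nu\le1$.

Now fix $\alpha>\alpha_1$. Set $\delta=(\alpha-\alpha_1)/6$ and take an integer $L\ge(1+1/\delta)/\delta$. Let
$$\mathcal K=\Big\{(s,z)\in Q_L\times Q_L:\ \sum_js_j\le1\Big\},\qquad y^\ell=(e_\ell,\mathbf 1-e_\ell)\in\mathcal K.$$

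Consider an action $a=(\bar s,\bar z)$. Let $i$ be the first index minimizing $\bar z_i$, and put $w=\min\{b^2,\bar z_i\}$. Call $\ell$ *light* if $\ell\ne i$ and $\bar s_\ell\le\delta$. At least $(1-\delta)L$ indices are light.

We construct rewards $f^1,\dots,f^L\in\mathcal F_{\rm DR}$ and a number $V\ge1$ with three properties:

- **(a)** All the $f^\ell$ have the same value and the same gradient at $a$.
- **(b)** This value is at most $\alpha_1V+4\delta$.
- **(c)** $f^\ell(y^\ell)\ge V$ for every light $\ell$.

For light $\ell$, introduce the variables
$$\xi=s_\ell-\bar s_\ell\in[-\delta,1],\qquad\zeta=wz_\ell/\bar z_\ell\in[0,1],$$
with $\zeta=0$ if $\bar z_\ell=0$. At the action, $\xi=0$ and $\zeta=w$. At $y^\ell$, we have $\xi\ge1-\delta$ and $\zeta=0$.

*Case 1: $w=b^2$.* Put $V=2/b=1/\alpha_1$. For light $\ell$, let
$$f^\ell=\frac2b\,\xi(1-\zeta)+(1-\xi)\Big(1+\sum_{j\ne\ell}(s_j-\bar s_j)\Big)+4\delta.$$
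For the other indices, let $f^\ell=1+\sum_j(s_j-\bar s_j)+4\delta$.

All second partial derivatives are nonpositive. The functions are nonnegative because $\sum_j\bar s_j\le1$ and $2/b<4$.

At $a$, each function has value $1+4\delta$, derivative $0$ in every $z_j$, and derivative $1$ in every $s_j$. For $j=\ell$ with $\ell$ light, this last derivative is $2(1-b^2)/b-1=1$. Finally, light indices satisfy $f^\ell(y^\ell)\ge(1-\delta)V+4\delta\ge V$.

*Case 2: $w=\bar z_i<b^2$.* Put $V=1+w^2/(1-w)$. For light $\ell$, let
$$f^\ell=z_i(1-\zeta)+w\zeta+\frac{w}{1-w}\,\xi(w-\zeta)+\delta.$$
For the other indices, let $f^\ell=(1-w)z_i+w^2+\delta$.

Again all second partial derivatives are nonpositive. To check nonnegativity, note that the sum of the second and third terms is affine in $\xi$. It equals $w\zeta$ at $\xi=0$ and $w^2(1-\zeta)/(1-w)$ at $\xi=1$, and its slope has absolute value at most $w$. So it is at least $-\delta$ for $\xi\in[-\delta,1]$.

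At $a$, each function has value $w+\delta$ and derivative $1-w$ in $z_i$. All other derivatives vanish there. Light indices satisfy $f^\ell(y^\ell)\ge V$, since $w^2/(1-w)\le1$.

Property (b) is clear if $w=0$. For $0<w<b^2$ it follows from
$$\frac Vw=\frac1{w(1-w)}-1\ge\frac1{b^3}-1=\frac2b=\frac1{\alpha_1}.$$

*The adversary.* Adversary number $\ell$ answers every action with the corresponding $f^\ell$. The gradients of these rewards are bounded uniformly over actions. By (a), the feedback does not depend on $\ell$, so the actions have the same law against all $L$ adversaries. By (b), (c) and nonnegativity, every action satisfies
$$\frac1L\sum_\ell\big(\alpha f^\ell(y^\ell)-f^\ell(a)\big)\ge\big(\alpha(1-\delta)-\alpha_1\big)V-4\delta\ge\delta.$$
Hence some adversary $\ell$ forces expected regret at least $\delta T$ against $y^\ell$. ∎

The last feedback model needs only a simple form of the same argument.

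**Proposition 4 (Bandit).** *Against a fully adaptive adversary with bandit feedback, no $\alpha>0$ is attainable.*

*Proof.* Let $\delta=\alpha/4$, $L\ge2/\delta$ and $\mathcal K=\{s\in Q_L:\sum_js_j\le1\}$. Adversary $\ell$ answers the action $\bar s$ with $f^\ell(s)=s_\ell-\bar s_\ell+\delta$ if $\bar s_\ell\le\delta$, and with the constant $\delta$ otherwise.

The learner always observes $\delta$, so its actions do not depend on $\ell$. In every round, $f^\ell(e_\ell)\ge1$ for at least half of the indices. The regret averaged over $\ell$ is therefore at least $(\alpha/2-\delta)T=\delta T$. ∎

**Remark 3 (Deterministic Learners).** An oblivious adversary can simulate a deterministic learner with exact feedback in advance. For such learners, the thresholds are therefore $2\sqrt3-3$ with the whole function revealed, $(\sqrt5-1)/4$ with semi-bandit feedback, and $0$ with bandit feedback, also on fixed reward sequences.

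### 6.3 Adaptive and Dynamic Regrets

Inequality (1) holds in each round and for each comparator. The $O(\sqrt T)$ bounds of Theorems 1 and 2 and Proposition 3 therefore hold on every interval of rounds, by Lemma 2.

Replacing gradient ascent with Ader (Zhang et al., 2018) gives regret $O(\sqrt{T(1+P_T)})$ against every fixed comparator sequence of path length $P_T$. Both notions include static regret as a special case, so their thresholds in these models equal the static ones.

## 7 Conclusion and Future Work

**Conclusions.** Against a fully adaptive adversary with the rewards revealed, no learner attains a better coefficient than online linear optimization followed by a scalar map. The same holds for dimension-free regret against an oblivious adversary if the map may be random. For the fully adaptive adversary, the optimal coefficient is now known in all four feedback models, and the barriers persist under unlimited computation.

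**Limitations and Future Work.** We characterize $\gamma$ but do not compute it. The randomized comparisons of Chen et al. (2026) give $\gamma\ge\chi$, and we do not know whether equality holds. The dimension in Theorem 2 is doubly exponential in $T$, so the true dependence on $d$ above $\gamma$ remains open.

The learner with one feasible query in Proposition 1 is inefficient, whereas the field of Aggarwal and Du (2026) is efficient but uses infeasible queries. Our results also do not determine the best coefficient for efficient randomized bandit learners against oblivious adversaries.

## Appendix A. Useful Lemmas

The first lemma is the reduction of Pedramfar and Aggarwal (2024), with the base learner of Zinkevich (2003). We include the proof to show that the adversary may see the action.

**Lemma 2 (Regret Transfer).** *Assume (1). Suppose that after $f_t$ is fixed, the learner obtains a conditionally unbiased estimate $g_t$ of $\mathfrak g(f_t,x_t)$ with $\|g_t\|\le G$. Let it play $h(x_t)$ and let $x_{t+1}$ be the projection of $x_t+\eta g_t$ onto $\mathcal K$, where $x_1=0$ and $\eta=D/(G\sqrt T)$. Then its regret on every interval is at most $GD\sqrt T$ against a fully adaptive adversary. For a random linearization, the same holds against an oblivious adversary.*

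*Proof.* For $y\in\mathcal K$, nonexpansiveness of the projection gives
$$\langle g_t,y-x_t\rangle\le\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2}{2\eta}+\frac{\eta G^2}2.$$
On every run, the sum over any interval is at most $GD\sqrt T$. Given the history and $f_t$, the left side has conditional mean at least $\alpha f_t(y)-f_t(h(x_t))$, by (1). For a random linearization, draw $h$ afresh in each round and use its independence from $f_t$ and $x_t$. ∎

**Lemma 3 (Concentration).** *Let $\mu$ be a product measure on $\{0,1\}^L$ and let $\mu(E)>0$. The expected Hamming distance from $\omega\sim\mu$ to $E$ is at most $\sqrt{(L/2)\ln(1/\mu(E))}$.*

*Proof.* Let $\rho$ be this expectation. Changing one bit changes the distance by at most one, and the distance is zero on $E$. The bounded differences inequality (McDiarmid, 1989) gives $\mu(E)\le e^{-2\rho^2/L}$. ∎

**Lemma 4 (Aggarwal and Du, 2026, Theorem 4.2).** *The class $\mathcal F_{\rm DR}$ satisfies (1) with $\alpha=2\sqrt3-3$ and the map*
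$$h_0(r)=\begin{cases}1-e^{-r},&r\le1-\sqrt3/2,\\ r/(r+\sqrt3/2),&r>1-\sqrt3/2.\end{cases}$$

None of our impossibility results depends on Lemma 4.

## Appendix B. Proof of Lemma 1

If (1) holds, average it over $y=O$ for a random point with $\mathbb EO=x$. The linear term vanishes, which gives $F(h(x))\ge\alpha F^+(x)$.

For the converse, let $C=\prod_i[\min\partial_iF,\max\partial_iF]$. It suffices to find $g\in C$ with
$$F(y)\le F^+(x)+\langle g,y-x\rangle\qquad\text{for all }y\in Q_d,\tag{10}$$
because $\mathfrak g=\alpha g$ then satisfies (1).

Let $P$ be the convex hull of the graph of $F$, which is compact. Apply the minimax theorem to $v-\langle g,x'-x\rangle$ with $g\in C$ and $(x',v)\in P$. It shows that (10) holds for some $g\in C$, provided that for each $(x',v)\in P$ some $g\in C$ makes this expression at most $F^+(x)$.

Write $(x',v)=(\mathbb EO,\mathbb EF(O))$, and define
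$$O_i'=\begin{cases}O_i\,x_i/x_i',&x_i'>x_i,\\ 1-(1-O_i)(1-x_i)/(1-x_i'),&x_i'<x_i,\\ O_i,&x_i'=x_i.\end{cases}$$
Then $O'\in Q_d$ and $\mathbb EO'=x$. The difference $O_i-O_i'$ is always nonnegative in the first case and always nonpositive in the other two.

Take $g_i=\max\partial_iF$ in the first case and $g_i=\min\partial_iF$ otherwise. Integrating $\nabla F$ from $O'$ to $O$ gives $F(O)-F(O')\le\langle g,O-O'\rangle$. Taking expectations,
$$v-\langle g,x'-x\rangle\le\mathbb EF(O')\le F^+(x).$$
This proves (10).

Every $g\in C$ has $\|g\|\le\sqrt d\,M$. If $F$ is DR-submodular, then $C$ is the box between $\nabla F(\mathbf 1)$ and $\nabla F(0)$. In that case
$$\|g\|^2\le\|\nabla F(0)\|^2+\|\nabla F(\mathbf 1)\|^2\le2M^2.$$
The argument treats $F(h(x))$ only as a number, so it applies equally to $\mathbb E_hF(h(x))$. ∎
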